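# Bias networks from adjacency lists

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias network of a sequence of neurons has an edge from $i$ to $j$ when spikes of $i$ precede spikes of $j$ more often than they follow them. Roth proved that every finite digraph without loops or opposite edges is a bias network. We prove this by writing the digraph's adjacency lists twice and reading the result backward. The proof needs no induction and no preparatory lemma. For a digraph with $n$ vertices and $m$ edges, it gives a sequence of length $2(n+m)$ in which every neuron spikes (Theorem 3.3). The same argument, applied to grouped lists, gives length at most $(2+o(1))n^2/\log_2 n$ (Proposition 3.5). This recovers the optimal worst-case order, which is due to Moon and Moser.

## 1 Pairwise order in sequences

### 1.1 The phenomenon

When each neuron spikes once, the relation "$i$ fires before $j$" is a total order. When neurons spike repeatedly, we can only ask which of two neurons usually fires first, and the answers may run in cycles. In his thesis on hippocampal sequences, Roth [1, §3.4] collected these answers in a digraph, the bias network, and showed that any pattern of answers can occur. This is the theorem that we reprove.

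The result has an older life under other names. If the spike positions of a neuron are regarded as the strengths of a team's players, it becomes a theorem of Moon and Moser [2]. They also showed that the number of players needed in the worst case has order $n^2/\log n$. If the positions are written on the faces of a die, it becomes a theorem about nontransitive dice.

### 1.2 Earlier constructions

The shortest earlier proofs that we know follow one of two plans.

The first is to install one edge at a time. Roth begins with a palindrome and shows that all of its biases vanish. He then surrounds the current sequence with new spikes of two neurons $i$ and $j$. He counts the effect on the pair $\{i,j\}$, checks the pairs that meet it in one neuron or in none, and finishes by induction on the edges. At its most economical, the step is $\mathbf s\mapsto ij\cdot\mathbf s\cdot ij$. Schaefer [3] uses the same device for dice, and we believe that it goes back to [2].

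The second plan passes through voting. McGarvey [4] realizes a digraph as a majority relation, using two rankings of all the vertices for each edge. One concatenates the rankings and proves that comparisons between different rankings cancel; see, for example, the proof of Corollary 1.3 in [5].

For tournaments there are also more elaborate constructions with additional benefits. Angel and Davis [6] obtain dice with at most $n+1$ faces from a decomposition of the complete graph into matchings. Akin [7] obtains dice with equal means.

Our construction is closest to the first plan and inherits its mirror symmetry. Treating all the edges at a vertex together is an idea familiar from Stearns's work on voting [8]. The effects of reversal and of adjacent swaps on pair counts are standard in combinatorics on words (see [9]).

The simplification lies in choosing a sequence whose reverse is a *local* rearrangement of itself. The digraph can then be read off by comparing two lines. This one comparison replaces the starting palindrome, the counting lemma and the induction of the first plan. Unlike the second plan, it needs neither a theorem about voters nor a lemma to transfer that theorem to sequences.

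### 1.3 Summary of paper

Section 2 fixes the notation. Section 3.1 recalls, for completeness, the proof of Roth's other theorem, on the fundamental polytope. Section 3.2 contains the new proof and depends only on the definitions. Section 3.3 reuses that proof to obtain short sequences.

## 2 Sequences and pairwise biases

The neurons are the elements of $[n]=\{1,\dots,n\}$, where $n\ge1$. The following notions are those of [1].

**Definition 2.1.** A *sequence* is a finite list $\mathbf s=s_1\cdots s_\ell$ of neurons, and its entries are called *spikes*. Its *reverse* is $\mathbf s^T=s_\ell\cdots s_1$. Juxtaposition denotes concatenation.

**Definition 2.2.** Let $c_i(\mathbf s)$ be the number of spikes of neuron $i$, and let $c_{ij}(\mathbf s)$ be the number of pairs $k<k'$ with $s_k=i$ and $s_{k'}=j$. The *skew-bias matrix* $B_{\rm skew}(\mathbf s)$ has entries
$$
\beta_{ij}(\mathbf s)=\frac{c_{ij}(\mathbf s)-c_{ji}(\mathbf s)}{c_i(\mathbf s)\,c_j(\mathbf s)},
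$$
taken to be $0$ if $i$ or $j$ does not spike.

**Definition 2.3.** The *bias network* $G(\mathbf s)$ is the digraph on $[n]$ with an edge $i\to j$ exactly when $\beta_{ij}(\mathbf s)>0$, that is, when $c_{ij}(\mathbf s)>c_{ji}(\mathbf s)$.

A bias network cannot have a loop, nor can it have both of the edges $i\to j$ and $j\to i$. As in [1], a digraph with these two properties is called *simple*. Its *signed adjacency matrix* $A=[a_{ij}]$ has $a_{ij}=1$ if $i\to j$, has $a_{ij}=-1$ if $j\to i$, and has $a_{ij}=0$ otherwise.

## 3 Bias matrices and their networks

### 3.1 The fundamental polytope

The *fundamental polytope* is the convex hull of the matrices $B_{\rm skew}(\pi)$, where $\pi$ ranges over the orderings of $[n]$. It restricts the values that biases can take. The proof below is Roth's averaging argument, phrased as an expectation.

**Theorem 3.1** (Roth). *If every neuron spikes in $\mathbf s$, then $B_{\rm skew}(\mathbf s)$ lies in the fundamental polytope.*

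*Proof.* Keep one spike of each neuron, chosen uniformly and independently. What remains is a random ordering $\pi$. For $i\ne j$, neuron $i$ precedes $j$ in $\pi$ with probability $c_{ij}(\mathbf s)/(c_i(\mathbf s)c_j(\mathbf s))$. Hence $B_{\rm skew}(\mathbf s)=\mathbb E\,B_{\rm skew}(\pi)$. ∎

### 3.2 Realizing a network

The values of the biases are restricted, but their signs might still be free.

**Question 3.2.** Given a simple digraph, can we write down a sequence that has it as its bias network?

Think of the digraph as a wiring diagram, and call the out-neighbors of a neuron its *targets*. Stimulate the neurons in the order $1,\dots,n,n,\dots,1$, and let each stimulated neuron be followed by its targets. On the way back, list the targets in reverse. The resulting sequence answers the question.

**Theorem 3.3.** *Let $D$ be a simple digraph on $[n]$ with $m$ edges and signed adjacency matrix $A$. There is a sequence $\mathbf s$ of length $2(n+m)$, in which every neuron spikes, such that*
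$$
c_{ij}(\mathbf s)-c_{ji}(\mathbf s)=2a_{ij}\qquad\text{for all } i,j\in[n].
$$
*In particular, $G(\mathbf s)=D$.*

*Proof.* Let $\mathbf t_v$ be a list, possibly empty, of the targets of $v$. Define $\mathbf s$ by the first line below, so that its reverse is the second:
$$
\begin{aligned}
\mathbf s\;\,&=(1\,\mathbf t_1)\,(2\,\mathbf t_2)\cdots(n\,\mathbf t_n)\;(n\,\mathbf t_n^T)\cdots(2\,\mathbf t_2^T)\,(1\,\mathbf t_1^T),\\
\mathbf s^T&=(\mathbf t_1\,1)\,(\mathbf t_2\,2)\cdots(\mathbf t_n\,n)\;(\mathbf t_n^T\,n)\cdots(\mathbf t_2^T\,2)\,(\mathbf t_1^T\,1).
\end{aligned}
$$
The second line is also obtained from the first by moving the leading spike of each block past its targets. This turns two pairs $(v,w)$ into $(w,v)$ for each edge $v\to w$, and it changes the order of no other pair of spikes. Therefore
$$
c_{ji}(\mathbf s)=c_{ij}(\mathbf s^T)=c_{ij}(\mathbf s)-2a_{ij}. \qquad ∎
$$

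Non-adjacent pairs receive a bias of exactly zero, and isolated vertices need no separate treatment. Thus the bias networks are precisely the simple digraphs.

**Example 3.4.** Let $D$ consist of the cycle $1\to2\to3\to1$ and the edge $3\to4$. Then
$$
\begin{aligned}
\mathbf s\;\,&=(12)(23)(314)(4)\;(4)(341)(23)(12),\\
\mathbf s^T&=(21)(32)(143)(4)\;(4)(413)(32)(21).
\end{aligned}
$$
Each neuron spikes four times. A direct count gives $c_{12}=c_{23}=c_{31}=c_{34}=9$, against $7$ in each opposite direction, while $c_{14}=c_{41}=c_{24}=c_{42}=8$. So $B_{\rm skew}(\mathbf s)=\frac18A$.

### 3.3 Short sequences

Nothing in the proof requires a block to have only one leading spike. Neurons with common targets can share a block, and this shortens the sequence. The grouping below is Lupanov's classical decomposition into complete bipartite graphs [10].

**Proposition 3.5.** *Let $D$ be a simple digraph on $[n]$, and let $k\ge1$ be an integer. Then $D$ is the bias network of a sequence in which every neuron spikes and whose length is at most*
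$$
2\lceil n/k\rceil\,\bigl(n+k2^{k-1}\bigr).
$$
*In particular, length $(2+o(1))\,n^2/\log_2 n$ suffices as $n\to\infty$, uniformly in $D$.*

*Proof.* Partition $[n]$ into $\lceil n/k\rceil$ groups of size at most $k$. For each group $V$ and each $S\subseteq V$, including the empty set, form two lists. The list $\mathbf x$ contains the neurons whose set of targets within $V$ is exactly $S$, and the list $\mathbf y$ contains the elements of $S$. Number the resulting pairs $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_r,\mathbf y_r)$.

If $v$ is in $\mathbf x_p$ and $w$ is in $\mathbf y_p$, then $v\to w$ is an edge. Conversely, each edge $v\to w$ arises from exactly one $p$, since $w$ determines $V$ and then $v$ determines $S$. Define $\mathbf s$ and compute its reverse:
$$
\begin{aligned}
\mathbf s\;\,&=(\mathbf x_1\mathbf y_1)\cdots(\mathbf x_r\mathbf y_r)\;(\mathbf x_r^T\mathbf y_r^T)\cdots(\mathbf x_1^T\mathbf y_1^T),\\
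\mathbf s^T&=(\mathbf y_1\mathbf x_1)\cdots(\mathbf y_r\mathbf x_r)\;(\mathbf y_r^T\mathbf x_r^T)\cdots(\mathbf y_1^T\mathbf x_1^T).
\end{aligned}
$$
The second line comes from the first by exchanging the two lists in each block. As before, this reverses two pairs of spikes for each edge and no others. Hence $c_{ij}(\mathbf s)-c_{ji}(\mathbf s)=2a_{ij}$, and $G(\mathbf s)=D$.

For a fixed group, the lists $\mathbf x$ together contain every neuron exactly once, and the lists $\mathbf y$ have total length at most $k2^{k-1}$. This shows that every neuron spikes and gives the length bound. For large $n$, take $k=\lfloor\log_2n-2\log_2\log_2n\rfloor$. Then $k\sim\log_2n$ and $k2^{k-1}\le n/\log_2n$, which yields the last assertion. ∎

The order $n^2/\log n$ cannot be improved, by the usual counting argument. There are $3^{\binom n2}$ simple digraphs on $[n]$ and at most $(n+1)^L$ sequences of length at most $L$. Some digraph therefore requires at least $\binom n2/\log_3(n+1)$ spikes.

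## Bibliography

[1] Z. J. Roth, *Analysis of neuronal sequences using pairwise biases*, Ph.D. thesis, University of Nebraska–Lincoln, 2015. arXiv:1603.02916.

[2] J. W. Moon and L. Moser, Generating oriented graphs by means of team comparisons, *Pacific J. Math.* 21 (1967), 531–535.

[3] A. Schaefer, Balanced non-transitive dice II: Tournaments, arXiv:1706.08986.

[4] D. C. McGarvey, A theorem on the construction of voting paradoxes, *Econometrica* 21 (1953), 608–610.

[5] J. Ai and X. Yi, The maximum domination number of $k$-majority tournaments, arXiv:2607.23148.

[6] L. Angel and M. Davis, A direct construction of non-transitive dice sets, arXiv:1610.08595.

[7] E. Akin, Generalized intransitive dice: Mimicking an arbitrary tournament, *J. Dyn. Games* 8 (2021), 1–20.

[8] R. Stearns, The voting problem, *Amer. Math. Monthly* 66 (1959), 761–763.

[9] G. Richomme, On some 2-binomial coefficients of binary words: geometrical interpretation, partitions of integers, and fair words, arXiv:2510.07159.

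[10] O. B. Lupanov, On rectifier and contact-rectifier circuits, *Dokl. Akad. Nauk SSSR* 111 (1956), 1171–1174.
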